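# A Short Proof of Learnability in Friedberg Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan proved that each class of languages which is explanatorily learnable from text is also learnable with a suitable Friedberg numbering as hypotheses space. We give a short, self-contained proof. A grammar is cut down to a finite set whenever the learner, run on the language of that grammar, converges to a larger number. No recursively enumerable set loses all its grammars, and the learner's final conjectures for the infinite languages of the class become minimal grammars. These can be followed in the limit through Friedberg's construction.

## 1 Introduction

In Gold's model of language learning [6], the elements of a recursively enumerable (r.e.) set are listed in an arbitrary order, and after each datum an algorithm proposes a grammar for the set. Learning is called explanatory, or **TxtEx**-learning, if these proposals settle on one correct grammar.

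What can be learnt depends on the numbering from which the grammars are taken. Friedberg [4] constructed a numbering in which each r.e. set occurs exactly once. Freivalds, Kinber and Wiehagen [3] showed that one-one numberings suffice for the explanatory learning of recursive functions. Jain and Stephan [7, Theorem 10] proved the corresponding result for languages: every class in **TxtEx** is learnable in some Friedberg numbering. They also showed that the numbering has to depend on the class.

Their proof, the only earlier one known to us, passes through a numbering whose equivalence problem is recursive in the halting problem. That numbering treats separately the sets on which the learner succeeds, those on which it does not stabilize and those on which it stabilizes on a wrong grammar. It has two families of grammars, indexed by triples and governed by nine conditions, and it uses a normal form from Fulk's work on prudence [5, 7]. It is then converted into a Friedberg numbering.

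We show that it is unnecessary to find out whether the learner is right. It is enough to compare two numbers:

> *Make grammar $j$ finite if the learner converges on $W_j$ to a number greater than $j$.*

For an order independent learner, this rule affects only finitely many grammars of each set. For an infinite set which is learnt, it removes exactly the grammars below the final conjecture, which thereby becomes minimal (Proposition 4). Friedberg's construction keeps track of minimal grammars (Proposition 5), and the theorem follows (Theorem 6). No equivalence problem has to be decided, and the normal form for prudence is not used.

The contribution is this rule and its use. The other ingredients are known, and their proofs are included. Order independence is due to Blum and Blum [1] and Fulk [5]. Proposition 5 uses Friedberg's followers [4] and, like Kummer's proof [8], a separate supply of sets for discarded indices. Taking the initial segments as this supply, and making grammars finite by suspending their enumeration, both occur in [7]. The learning of minimal indices is an established subject, surveyed by Freivalds [2].

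## 2 Notation and Preliminaries

We mostly keep the notation of [7]. Let $\mathbb N=\{0,1,2,\ldots\}$, let $\mathcal E$ be the class of r.e. subsets of $\mathbb N$ and let $\mathcal I=\{\emptyset,\{0\},\{0,1\},\ldots\}$ be the class of finite initial segments.

A *numbering* $\psi$ is given by a uniformly r.e. sequence of sets $W^\psi_0,W^\psi_1,\ldots$, and $i$ is a *$\psi$-grammar* for $W^\psi_i$. The finite set enumerated into $W^\psi_i$ within $s$ steps is $W^\psi_{i,s}$. A grammar $i$ is *minimal* if $W^\psi_k\ne W^\psi_i$ for all $k<i$. The numbering is *universal* if each r.e. set has at least one grammar, and a *Friedberg numbering* if each has exactly one. We fix an acceptable numbering $\varphi$ and write $W_i$ for $W^\varphi_i$.

Two textbook facts are used [9].

- *Padding.* There is a one-one recursive function $p$ with $W_{p(i,m)}=W_i$ for all $i,m$. In particular, every r.e. set has infinitely many $\varphi$-grammars.
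- *$\Sigma_2$-completeness of finiteness.* For every $\Sigma_2$ set $S$ there is a recursive predicate $R$ such that $i\in S$ iff $R(i,s)$ holds for only finitely many $s$.

The letters $\sigma,\tau,\rho$ denote finite sequences over $\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol, and $|\sigma|$ is the length of $\sigma$. The *content* of a sequence is the set of numbers in it, and $Seg(L)$ consists of all $\sigma$ with $\mathrm{content}(\sigma)\subseteq L$. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its first $s$ entries form $T[s]$. We fix texts $T_j$ for $W_j$ which are recursive uniformly in $j$.

A *learner* is a recursive function $M$ from finite sequences to $\mathbb N$. We write $M(T){\downarrow}=e$ if $M(T[s])=e$ for almost all $s$. If there is no such $e$, then $M$ *diverges* on $T$.

**Definition 1.** [6, 7] A learner $M$ *identifies $L$ in $\psi$* if on every text for $L$ it converges to a $\psi$-grammar for $L$. A class belongs to $\mathbf{TxtEx}_\psi$ if one learner identifies all its members in $\psi$. Put $\mathbf{TxtEx}=\mathbf{TxtEx}_\varphi$, and let $\mathbf{FrTxtEx}$ be the union of $\mathbf{TxtEx}_\eta$ over all Friedberg numberings $\eta$.

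Allowing a learner to be undefined or to output "?" does not change these collections. On input $\sigma$, one can run such a learner for $|\sigma|$ steps on each prefix of $\sigma$ and use the longest prefix which yields a number, with output $0$ if there is none.

**Definition 2.** [1, 5] (a) $M$ is *order independent* if $M(T){\downarrow}=e$ implies $M(T'){\downarrow}=e$ for every text $T'$ with the same content as $T$.

(b) A sequence $\sigma\in Seg(L)$ is *stabilizing* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in Seg(L)$.

**Lemma 3.** [1, 5] *For every learner $M$ there is an order independent learner $M'$ which identifies in $\varphi$ every language that $M$ identifies in $\varphi$.*

**Proof.** List the finite sequences effectively as $\sigma_0,\sigma_1,\ldots$. Say that $m$ *passes on* $\rho$ if $\sigma_m\in Seg(\mathrm{content}(\rho))$ and $M(\sigma_m\tau)=M(\sigma_m)$ for all $\tau\in Seg(\mathrm{content}(\rho))$ with $|\sigma_m\tau|\le|\rho|$. This is decidable, and it holds when $\sigma_m=\rho$. Let $M'(\rho)=p(M(\sigma_m),m)$ for the least $m$ which passes on $\rho$.

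Let $T$ be a text for a set $L$. If $\sigma_m$ is stabilizing on $L$, then $m$ passes on almost all $T[s]$. Otherwise it passes on only finitely many. Hence $M'(T){\downarrow}=p(M(\sigma_m),m)$ if $\sigma_m$ is the first stabilizing sequence on $L$. If there is none, then $M'$ diverges on $T$, as $p$ is one-one. So $M'$ is order independent.

Suppose that $M$ identifies $L$. If there were no stabilizing sequence on $L$, then by alternately appending the next entry of $T$ and a member of $Seg(L)$ which changes the conjecture, one would get a text for $L$ on which $M$ diverges. So there is a first stabilizing sequence $\sigma_m$. As $M$ converges to $M(\sigma_m)$ on the text $\sigma_mT$, we have $W_{M(\sigma_m)}=L$. Thus $M'$ identifies $L$. $\square$

## 3 Learning Minimal Grammars

The next result is the main step. It changes the numbering and leaves the learner as it is.

**Proposition 4.** *For every order independent learner $M$ there is a universal numbering $\psi$ with the following property. If $M$ converges to $e$ on the texts for $W_e$, then $W^\psi_e=W_e$, and if moreover $W_e$ is infinite, then $e$ is a minimal $\psi$-grammar.*

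**Proof.** Enumerate $W_{j,s}$ into $W^\psi_j$ for each $s$ such that $M(T_j[s])\le j$ or $M(T_j[s])\ne M(T_j[s+1])$. There are only finitely many such $s$ exactly when $M$ converges on $T_j$ to a number greater than $j$. Therefore

$$
W^\psi_j=\begin{cases}\text{a finite set}&\text{if } M(T_j){\downarrow}>j;\\ W_j&\text{otherwise.}\end{cases}\tag{1}
$$

Let $L$ be r.e. If $M$ diverges on all texts for $L$, then every $\varphi$-grammar for $L$ is a $\psi$-grammar for $L$. Otherwise $M$ converges on all these texts to one number $e$, correct or not, and every $\varphi$-grammar $j\ge e$ for $L$ is a $\psi$-grammar for $L$. Such $j$ exist by padding, so $\psi$ is universal.

Now let $M$ converge to $e$ on the texts for $W_e$. Then $W^\psi_e=W_e$ by (1). Suppose that $W_e$ is infinite and $W^\psi_j=W_e$. The second case of (1) must apply to $j$, so $W_j=W_e$ and hence $M(T_j){\downarrow}=e$. As the first case does not apply, $e\le j$. $\square$

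## 4 Learning in a Friedberg Numbering

We first carry out Friedberg's construction for an arbitrary universal numbering and record where the minimal grammars go. This step involves no learner.

**Proposition 5.** *For every universal numbering $\psi$ there are a Friedberg numbering $\eta$ and a recursive function $f$ such that, for all $i$:*

(a) *if $i$ is a minimal $\psi$-grammar and $W^\psi_i\notin\mathcal I$, then $\lim_s f(i,s)$ is the $\eta$-grammar for $W^\psi_i$;*

(b) *otherwise $\lim_s f(i,s)=\infty$.*

**Proof.** Let $S$ be the set of all $i$ satisfying the hypothesis of (a). It contains exactly one $\psi$-grammar for each member of $\mathcal E-\mathcal I$. Apart from the single minimal grammar for $\mathbb N$, its elements are the $i$ with

$$
(\forall k<i)\,[W^\psi_k\ne W^\psi_i]\ \wedge\ (\exists x)\,[x\notin W^\psi_i\wedge x+1\in W^\psi_i].
$$

So $S$ is $\Sigma_2$. Fix a recursive $R$ such that $i\in S$ iff $R(i,s)$ holds for only finitely many $s$.

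The $\eta$-grammars serve as *followers* of $\psi$-grammars. Let $f(i,s)=0$ for $s<i$. At stage $s$, do the following for $i=0,1,\ldots,s$ in turn.

1. If $i$ has no follower, give it the least number which has never been a follower. Let $n$ be the follower of $i$ and put $f(i,s)=n$.
2. Enumerate $W^\psi_{i,s}$ into $W^\eta_n$.
3. If $R(i,s)$ holds, choose the smallest member of $\mathcal I$ which includes everything enumerated into $W^\eta_n$ so far and has not been chosen before. Enumerate it into $W^\eta_n$ and *release* $n$, so that $n$ is never a follower again.

Each $i\in S$ eventually has a permanent follower $n$, and then $W^\eta_n=W^\psi_i$ and $\lim_s f(i,s)=n$. Each $i\notin S$ releases all its followers, so $\lim_s f(i,s)=\infty$. In particular, the permanent followers list $\mathcal E-\mathcal I$ without repetition.

A $\psi$-grammar for $\emptyset$ is not in $S$, so it releases infinitely many followers. By step 1, every number therefore becomes a follower. Moreover, each of these releases chooses the smallest member of $\mathcal I$ not yet chosen. So every member of $\mathcal I$ is chosen at some point, and none is chosen twice. Hence the released followers list $\mathcal I$ without repetition. Thus $\eta$ is a Friedberg numbering satisfying (a) and (b). $\square$

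The theorem of Jain and Stephan now follows by composing the learner with $f$. One additional test takes care of the finite languages.

**Theorem 6.** [7] $\mathbf{TxtEx}\subseteq\mathbf{FrTxtEx}$.

**Proof.** Let $\mathcal L\in\mathbf{TxtEx}$. By Lemma 3, some order independent learner $M$ identifies all members of $\mathcal L$ in $\varphi$. Take $\psi$ for $M$ from Proposition 4, and take $\eta$ and $f$ for $\psi$ from Proposition 5. Define a learner $N$ by

$$
N(\sigma)=\min\{\,n:\ n=f(M(\sigma),|\sigma|)\ \text{ or }\ W^\eta_{n,|\sigma|}=\mathrm{content}(\sigma)\,\}.
$$

The first alternative bounds the search, so $N$ is recursive.

Let $T$ be a text for some $L\in\mathcal L$, let $M(T){\downarrow}=e$ and let $d$ be the $\eta$-grammar for $L$. By Proposition 4, $W^\psi_e=L$. For each $n<d$, the sets $W^\eta_n$ and $L$ differ at some number. Hence, for almost all $s$,

$$
M(T[s])=e\quad\text{and}\quad(\forall n<d)\,[W^\eta_{n,s}\ne\mathrm{content}(T[s])].\tag{2}
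$$

If case (a) of Proposition 5 applies to $e$, then $f(e,s)=d$ for almost all $s$. By (2), $N(T){\downarrow}=d$.

If case (b) applies, then $L$ is finite, since for infinite $L$ the grammar $e$ is minimal and $L\notin\mathcal I$. So for almost all $s$ we have both $f(e,s)>d$ and $W^\eta_{d,s}=L=\mathrm{content}(T[s])$. By (2), again $N(T){\downarrow}=d$.

Thus $\mathcal L\in\mathbf{TxtEx}_\eta$. $\square$

As every numbering translates recursively into $\varphi$, it follows that $\mathbf{TxtEx}=\mathbf{FrTxtEx}$.

**Remark 7.** Unlike the intermediate numbering of [7], the numbering $\psi$ of Proposition 4 need not have an equivalence problem recursive in the halting problem. For example, if $M$ always outputs $0$, then $W^\psi_j=W_j$ for all $j$. The longer construction in [7, Theorem 21] also yields a separate result, on prudent learning in numberings which do have such an equivalence problem. That result is neither used nor reproved here.
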